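\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\begin{document}

\title{Hierarchical Sparsity Is Optimal up to an Iterated Logarithm
for Worst-Case Kronecker Products of Two RIP Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for hierarchical massive MIMO channel estimation rest on one fact: if two matrices have the restricted isometry property (RIP) of orders $L$ and $K$, their Kronecker product is nearly isometric on channels with $L$ angles and $K$ delays per angle. We determine how much larger a class of supports the same hypothesis allows. Fix the RIP constant in $(0,1/4]$ and let $L\ge K\ge2$. A support on which all such products are injective is a union of $O(\log^*(L/K))$ hierarchical supports, with either order of the two levels allowed. An example shows that the iterated logarithm is attained. If near-isometry is required, the sharp order is $\min\{K,\log^*(L/K)\}$. For supports with boundedly many delays per angle, we characterize both properties up to constant factors in $L$ and $K$. The obstruction also occurs for subsampled DFT matrices of power-of-two size, up to polylogarithmic factors and a relabeling of angles and delays. All results concern the worst case over the two factors.
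\end{abstract}

\section{Introduction}

A base station that observes some pilot subcarriers on some of its antennas measures the delay-angular channel through a Kronecker product $A\otimes B$. Such a matrix has no better RIP than its weaker factor \cite{JM}. Wunder \emph{et al.} \cite{W} avoid this difficulty by modeling the channel as hierarchically sparse. Their pilot bound uses the sampling patterns only through the RIP of $A$ and of $B$. A theorem of Roth \emph{et al.} \cite{RFKEW} turns these two properties into the hierarchical RIP (HiRIP) of the product, which makes hierarchical hard thresholding pursuit converge \cite{RKFWE}. We ask how much the hierarchical model gives away in this argument.

Earlier work provides sufficient conditions. Both orders of the two levels are used in \cite{WS}. He and Joseph \cite{HJ} treat arbitrary families of supports by enclosing each member in a hierarchical one, and Khanna and Murthy \cite{KM} treat diagonal supports. In the other direction, the obstruction of \cite{JM} is confined to a single angle or a single delay. The converse results of \cite{FGREW} keep the hierarchical model fixed and ask what HiRIP implies for the factors. To our knowledge, it was not known which supports the RIP of two factors can certify.

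\textbf{Contributions.} Let the factors have RIP orders $L\ge K\ge2$ and a fixed constant $\delta\le1/4$.
\begin{itemize}
\item We measure a support by the number of hierarchical supports needed to cover it. Its largest value is of order $\log^*(L/K)$ if injectivity is to be guaranteed, and of order $\min\{K,\log^*(L/K)\}$ if near-isometry is to be guaranteed (Theorem~\ref{thm:main}). The first limit applies to every decoder, since it comes from nonzero channels whose measurements vanish.
\item For boundedly many delays per angle, we give a criterion that is necessary and sufficient up to constant factors in $L$ and $K$ (Theorem~\ref{thm:crit}).
\item For power-of-two dimensions, we realize the obstruction by antenna and pilot patterns, with a polylogarithmic loss and after relabeling angles and delays (Theorem~\ref{thm:dft}).
\end{itemize}
The two factors in our examples are chosen jointly. The results therefore limit what follows from the RIP hypothesis. They do not limit arguments that use independence of random factors, which can handle other supports \cite{DSBN}.

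\textbf{Basic notations.} We write $[N]=\{0,\dots,N-1\}$ and $\norm{\cdot}$ for the Euclidean or Frobenius norm. The RIP constant $\delta_s(A)$ is the maximum of $|\norm{Ax}^2-1|$ over $s$-sparse unit vectors $x$. The unnormalized DFT matrix is $F_N$. Logarithms are natural unless indicated, $\phi(x):=\log(ex)$, and $\log^*x$ is the least $j\ge1$ for which the $j$-fold logarithm of $x$ is at most $1$. We fix $\delta\in(0,1/4]$ throughout. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\delta$ unless stated otherwise.

\textbf{Organization of the paper.} Sections II and III give the model and the main result. Section IV proves the limits, and Section V constructs supports that attain them. The longer proofs are in the appendices.

\section{Kronecker Signal Model}

Let $W\in\C^{M\times N}$ be an on-grid channel whose rows are indexed by angles and whose columns are indexed by delays. Its noiseless measurement is
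\begin{equation}
\Psi W:=\sum_{k,l}W_{kl}\,a_k\otimes b_l ,
\end{equation}
where $a_k$ and $b_l$ are the columns of $A$ and $B$. We identify $\Psi W$ with $AWB^T$. Up to a reflection of the angle index, the setting of \cite{W} with the full delay range is
\begin{equation}\label{eq:dft}
A=P_\theta F_M/\sqrt{O_\theta},\qquad B=P_\tau F_N/\sqrt{O_\tau},
\end{equation}
where $P_\theta$ selects $O_\theta$ antennas and $P_\tau$ selects $O_\tau$ subcarriers. Repeating the measurement over several slots affects neither injectivity nor isometry constants, so we consider one slot.

\begin{definition}
A pair $(A,B)$ of complex matrices is \emph{$(L,K)$-admissible} if $\delta_L(A)\le\delta$ and $\delta_K(B)\le\delta$. For a support $\Omega\subseteq[M]\times[N]$, let $\delta_\Omega(\Psi)$ be the maximum of $|\norm{\Psi W}^2-1|$ over unit-norm $W$ supported on $\Omega$.
\end{definition}

\begin{definition}
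A support is \emph{$(L,K)$-hierarchical} if it has at most $L$ nonempty rows with at most $K$ points each, or at most $K$ nonempty columns with at most $L$ points each. We write $\chi(\Omega)$ for the least number of such supports that cover $\Omega$.
\end{definition}

The HiRIP theorem \cite[Thm.~1]{RFKEW}, \cite[Thm.~2]{W}, applied in either order of the levels, states that
\begin{equation}\label{eq:hirip}
\delta_\Omega(\Psi)\le2\delta+\delta^2
\end{equation}
for admissible pairs and hierarchical supports. The two orders can also be combined.

\begin{lemma}\label{lem:cross}
Let $\Omega$ be covered by a set $\mathcal S$ of rows and a set $\mathcal T$ of columns, with at most $\Delta$ points per row and $L$ points per column. Every $(|\mathcal S|+L,|\mathcal T|+\Delta)$-admissible pair satisfies $\delta_\Omega(\Psi)\le3\delta+2\delta^2$.
\end{lemma}

\begin{proof}
Write $W=W'+W''$, where $W'$ consists of the rows in $\mathcal S$. Both parts obey \eqref{eq:hirip}. Let the subscript $\mathcal T$ select columns and put $H=W'B^T\overline{B_{\mathcal T}}$. Then $\norm H\le(1+\delta)\norm{W'}$ and
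\[
\langle\Psi W',\Psi W''\rangle=\langle AH,AW''_{\mathcal T}\rangle .
\]
Corresponding columns of $H$ and $W''_{\mathcal T}$ have disjoint supports of total size at most $|\mathcal S|+L$. The inner product therefore has modulus at most $\delta\norm H\norm{W''}\le\frac12\delta(1+\delta)\norm W^2$.
\end{proof}

In particular, RIP orders $2\chi(\Omega)L$ and $2\chi(\Omega)K$ always suffice for near-isometry on $\Omega$.

\section{Problem Statement}

Call $\Omega$ \emph{$(L,K)$-identifiable} if, for every $(L,K)$-admissible pair, $\Psi$ is injective on the matrices supported on $\Omega$. Call it \emph{$(L,K)$-isometric} if $\delta_\Omega(\Psi)<4\delta$ for every such pair. Isometric supports are identifiable. A guarantee that assumes only admissibility and allows arbitrary path gains can cover only identifiable supports.

\begin{problem}
Determine the suprema $G_{\rm id}(L,K)$ and $G_{\rm iso}(L,K)$ of $\chi(\Omega)$ over all $(L,K)$-identifiable and all $(L,K)$-isometric supports, respectively, with $M$ and $N$ arbitrary.
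\end{problem}

By transposition we may assume $L\ge K$.

\begin{theorem}\label{thm:main}
For all integers $L\ge K\ge2$,
\begin{align*}
G_{\rm id}(L,K)&\asymp\log^*(L/K),\\
G_{\rm iso}(L,K)&\asymp\min\{K,\log^*(L/K)\}.
\end{align*}
\end{theorem}

For bounded $L/K$, the hierarchical model is thus optimal up to a constant. In general it is not, for the following reason. Any $n$ columns of $B$ span a space of dimension at least of order $K\log(n/K)$. If $n$ delays are active, about that many of the most populated ones can be projected away, and $A$ has to resolve only the remaining angles. Groups of delays with exponentially separated cardinalities then do not compete for the RIP order of $A$, and there is room for about $\log^*(L/K)$ such groups.

\section{Limits on the Support Model}

\subsection{Invisible Channels}

A \emph{forest} is a support with at most one point per row. We first show that a large and sufficiently balanced forest can be invisible, and then how to find one.

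\begin{lemma}\label{lem:forest}
There is a constant $C_1$ with the following property. Let $n\ge K$, and let a forest have $w$ points in at most $n$ columns, with at most $r$ points per column. If
\begin{equation}\label{eq:forest}
w\ge C_1\max\{L,\ rK\phi(n/K)\},
\end{equation}
then its indicator matrix $W$ satisfies $\Psi W=0$ for some $(L,K)$-admissible pair.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:konig}
Let $a$ be a positive integer and $b>0$. A support that cannot be covered by at most $a$ rows and at most $b$ columns contains a forest with $a$ points and at most $r=\lceil a/b\rceil$ points per column.
\end{lemma}

\begin{proof}
View the support as a bipartite graph and replace each column by $r$ copies. A minimum vertex cover contains all or none of the copies of each column, so it has more than $a$ vertices. By K\"onig's theorem there is a matching of size $a$. Merging the copies gives the forest.
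\end{proof}

\begin{theorem}\label{thm:nec}
There is an integer $C$ such that, for $L\ge K\ge1$, every $(L,K)$-identifiable support $\Omega$ has the following properties, where $L'=CL$ and $K'=CK$.
\begin{enumerate}
\item[(i)] Each row has at most $K'$ points, and each column has at most $L'$ points.
\item[(ii)] For every $x\ge1$, the points in any set of at most $K'x$ columns can be covered by at most $L'$ rows and at most $K'\phi(x)$ columns.
\end{enumerate}
If $\Omega$ is $(L,K)$-isometric, then also $|\Omega|\le4LK/\delta$.
\end{theorem}

\begin{proof}
Suppose that a row has more than $K'$ points, and let $v$ be their normalized indicator vector. The pair $A=I$, $B=I-vv^T$ is admissible for $C\ge1/\delta$ and annihilates the indicator of that row. Columns are treated in the same way, which proves (i).

Suppose that (ii) fails for some $x$. Lemma~\ref{lem:konig} gives a forest with $w=L'$ points and $r=\lceil L'/(K'\phi(x))\rceil$. If $r\ge2$, then $r\le2w/(K'\phi(x))$. With $n=K'x$ we get
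\[
rK\phi(n/K)\le\frac{2w\,\phi(Cx)}{C\phi(x)}\le\frac{2w\,\phi(C)}{C}.
\]
If $r=1$, take $n=w$. Since $t\mapsto t\phi(w/t)$ increases on $(0,w]$,
\[
K\phi(w/K)\le L\phi(w/L)=w\,\phi(C)/C .
\]
For large $C$, both cases satisfy \eqref{eq:forest}, contradicting identifiability.

For the last claim, let $A$ and $B$ be identity matrices with one extra row each, whose entries all equal $\sqrt{\delta/L}$ and $\sqrt{\delta/K}$, respectively. This pair is admissible. Testing on the indicator of $\Omega$ gives $\delta_\Omega(\Psi)\ge\delta^2|\Omega|/(LK)$.
\end{proof}

\subsection{Upper Bounds in Theorem \ref{thm:main}}

Let $\Omega$ be identifiable. If it contains $n\ge L'$ points in distinct rows and distinct columns, then (ii) gives
\[
n\le L'+K'\phi(n/K')\le L'\bigl(1+\phi(n/L')\bigr),
\]
so $n\le4L'$. By K\"onig's theorem, $\Omega$ is covered by at most $4L'$ rows and $K'x_0$ columns, where $x_0=4L/K$.

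Applying (ii) to these columns replaces $x_0$ by $\phi(x_0)$ at the cost of $L'$ more rows. We repeat this step. Since $\phi(4y)\le4\max\{1,\log y\}$ for $y\ge1$, after $\log^*(L/K)$ steps $\Omega$ is covered by at most
\begin{equation}\label{eq:cover}
\bigl(4+\log^*(L/K)\bigr)L'\ \text{rows and}\ 4K'\ \text{columns}.
\end{equation}
By (i), the points in any $L$ rows, or in any $K$ columns, split into $C$ hierarchical supports. Hence $\chi(\Omega)=O(\log^*(L/K))$. If $\Omega$ is isometric, it has at most $4LK/\delta$ nonempty rows, so also $\chi(\Omega)=O(K)$. \hfill$\square$

\subsection{Antenna and Pilot Patterns}

A weaker form of \eqref{eq:cover} remains necessary when only the matrices \eqref{eq:dft} are allowed. It applies to every support model that, like the hierarchical one, is invariant under relabeling the angles and the delays.

\begin{theorem}\label{thm:dft}
There is an integer $C$ with the following property. Let $M,N$ be powers of two, $\ell=\log_2(2MN)$ and $L\ge K\ge1$. Suppose that $\Omega$ cannot be covered by at most $CL\ell^5$ rows and $CK\ell^5$ columns. Then, after a permutation of the rows and of the columns, $\Omega$ supports a nonzero $W$ with $\Psi W=0$ for an $(L,K)$-admissible pair of the form \eqref{eq:dft}.
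\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\section{Supports Beyond Hierarchical Sparsity}

\subsection{A Criterion for Few Delays per Angle}

It is argued in \cite{W} that physical channels have very few delays per angle. For such supports, only the numbers of paths at the individual delays matter. Let $g_1\ge g_2\ge\cdots$ be the numbers of points in the columns of $\Omega$, continued by zeros.

\begin{condition}[Tapering]
The support $\Omega$ is \emph{$(L,K)$-tapered} if $g_1\le L$ and
\begin{equation}\label{eq:taper}
\sum_{K\phi(x)<i\le Kx}g_i\le L\qquad\text{for all }x\ge1 .
\end{equation}
\end{condition}

\begin{theorem}\label{thm:crit}
Let $L\ge K\ge1$, and let $\Omega$ have at most $\Delta$ points per row.
\begin{enumerate}
\item[(a)] If $\Omega$ is $(L,K)$-identifiable, it is $(C\Delta L,CK)$-tapered, with $C$ from Theorem~\ref{thm:nec}. If it is $(L,K)$-isometric, then also $|\Omega|\le4LK/\delta$.
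\item[(b)] There is an integer $C_\Delta$, depending only on $\delta$ and $\Delta$, such that if $\Omega$ is $(L,K)$-tapered, it is $(C_\Delta L,C_\Delta K)$-identifiable. If moreover $|\Omega|\le LK$, it is $(C_\Delta L,C_\Delta K)$-isometric.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{thm:nec} to the most populated columns and note that $L'$ rows contain at most $\Delta L'$ points. Part (b) is proved in Appendix C.
\end{proof}

The criterion also covers unknown supports. Since $2\phi(6x)\le6\phi(x)$, the union of two $(L,K)$-tapered supports is $(6L,6K)$-tapered. Hence every $(6C_{2\Delta}L,6C_{2\Delta}K)$-admissible pair distinguishes any two channels that have $(L,K)$-tapered supports and at most $\Delta$ delays per angle.

\subsection{Lower Bounds in Theorem \ref{thm:main}}

A matrix with $n\ge K\ge2$ columns and $\delta_K\le1/4$ has rank at least $c_1K\log(n/K)$, with a universal $c_1>0$. This is \cite[Cor.~10.8]{FR}, applied in an orthonormal basis of the range. Let $C_*$ be the constant of Theorem~\ref{thm:crit}(b) for $\Delta=1$, and put $c=\min\{c_1,1/(2C_*)\}$.

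\emph{The support.} Set $t_1=1$ and $t_{j+1}=\lceil\exp(3t_j/c)\rceil$. Let $J$ be the number of indices $j$ with $t_j\le cL/(2K)$, so that $J\ge\log^*(L/K)-O(1)$. Let $\Omega$ be a forest with $J$ levels, where level $j$ has $Kt_j$ columns with $\lfloor cL/(2Kt_j)\rfloor$ points each.

Each level has between $cL/4$ and $cL/2$ points. Any $L$ rows, and any $K$ columns, contain at most $L$ points of $\Omega$. Therefore
\begin{equation}\label{eq:chi}
\chi(\Omega)\ge cJ/4 .
\end{equation}
We claim that
\begin{equation}\label{eq:tower}
\sum_{\max\{1,\,cK\log(n/K)\}\le i\le n}g_i\le cL\quad\text{for all }n\ge1 .
\end{equation}
The first $j$ levels have $n_j\le2Kt_j$ columns. It suffices to consider $n\le n_J$, and the claim is clear if $n$ lies in the first two levels. If $n_j<n\le n_{j+1}$ with $j\ge2$, then
\[
cK\log(n/K)\ge cK\log t_j\ge3Kt_{j-1}>n_{j-1}.
\]
The sum then involves only levels $j$ and $j+1$, which proves \eqref{eq:tower}.

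\emph{Identifiability.} We use a hyperplane argument familiar from Kruskal-rank bounds for Khatri--Rao products \cite{SB}. Let $(A,B)$ be admissible, and suppose that $W\ne0$ is supported on $\Omega$ with $AWB^T=0$. Let $W$ have $n$ nonzero columns, and let the corresponding vectors $b_l$ span a space of dimension $d$. Then $d\ge\max\{1,cK\log(n/K)\}$.

Choose $y$ such that $b_l^Ty=0$ for the $d-1$ most populated of these columns, but not for all $n$ of them. The vector $WB^Ty$ is nonzero, because each row of $W$ has at most one nonzero entry. By \eqref{eq:tower} it has at most $g_d+\dots+g_n\le L$ nonzero entries. It lies in the kernel of $A$, which contradicts $\delta_L(A)<1$. Thus $G_{\rm id}\ge cJ/4$.

\emph{Isometry.} Assume $K\ge C_*$, and put $L_0=\lfloor L/C_*\rfloor\ge cL$ and $K_0=\lfloor K/C_*\rfloor\ge cK$. Keep only the first $\min\{J,K_0\}$ levels. The resulting forest has at most $L_0K_0$ points and is $(L_0,K_0)$-tapered by \eqref{eq:tower}. By Theorem~\ref{thm:crit}(b) it is $(L,K)$-isometric. As in \eqref{eq:chi}, $G_{\rm iso}\ge c\min\{J,K_0\}/4$.

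The cases in which the claimed order is bounded follow from $G_{\rm id}\ge G_{\rm iso}\ge1$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Conclusion}

From RIP orders $L\ge K\ge2$ of two Kronecker factors alone, the hierarchical support model can be enlarged by a factor of order $\log^*(L/K)$ for injectivity and $\min\{K,\log^*(L/K)\}$ for near-isometry, and no further. Guarantees for substantially richer supports must use more information about the factors, such as their independence. Two questions remain open. For unboundedly many delays per angle, our description of individual supports is tight only up to the factor $\log^*(L/K)$. We also give no efficient decoder for tapered channels of unknown support.

\appendices

\section{Proof of Lemma \ref{lem:forest}}

We choose $B$ at random and let $A$ annihilate the range of $WB^T$. As for Kashin's random subspaces \cite{Ka}, the point is that no vector in this range is concentrated on few coordinates.

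Delete the zero rows and columns of $W$. They can be restored at the end by taking direct sums of $A$ and $B$ with identity matrices. Let $n'\le n$ columns remain. Let $G$ be a real $n'\times d$ standard Gaussian matrix with $d=\lceil C_2K\phi(n/K)\rceil$. For a suitable $C_2$, the matrix $B=G^T/\sqrt d$ has $\delta_K(B)\le\delta$ with probability at least $3/4$ \cite[Thm.~9.2]{FR}.

Gordon's inequalities \cite{Go} and Gaussian concentration give the following. Let $\mathcal N\le b\norm\cdot$ be a seminorm on $\R^{n'}$, and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-t^2/2}$,
\[
\sup_{\norm y=1}\,|\mathcal N(Gy)-\E\mathcal N(g)|\le b(\sqrt d+t).
\]
We apply this with $t=3$ and $b=\sqrt r$ to
\[
\mathcal N_1(u)=\norm{Wu},\qquad \mathcal N_2(u)=\max_{|\mathcal S|\le L}\norm{(Wu)_{\mathcal S}} .
\]
Each of the $w$ entries of $Wg$ is standard Gaussian, so
\begin{align*}
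\E\mathcal N_1(g)&\ge\E\norm{Wg}_1/\sqrt w=\sqrt{2w/\pi},\\
\E\mathcal N_2(g)&\le L^{1/4}\,\E\norm{Wg}_4\le(3Lw)^{1/4}.
\end{align*}
Hence, if $C_1$ in \eqref{eq:forest} is large, there is a $G$ with $\delta_K(B)\le\delta$ and
\[
\frac{\mathcal N_2(Gy)}{\mathcal N_1(Gy)}\le\frac{(3Lw)^{1/4}+4\sqrt{rd}}{\sqrt{2w/\pi}-4\sqrt{rd}}\le\sqrt\delta
\]
for all real $y\ne0$. Adding the squared bounds for the real and imaginary parts extends this to complex $y$.

Let $\Pi$ be the orthogonal projection onto the range of $WG$, and put $A=I-\Pi$. Then $AWB^T=0$. For an $L$-sparse $x$ and a unit vector $v$ in that range, $|\langle v,x\rangle|\le\sqrt\delta\norm x$. Thus $\norm{\Pi x}^2\le\delta\norm x^2$, and $\delta_L(A)\le\delta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:dft}}

Lemma~\ref{lem:konig} gives a forest in $\Omega$ with $CL\ell^5$ points and at most $2L/K$ points per column. Round each column size down to a power of two. Among the at most $\ell$ resulting sizes, keep the one that carries the most points, and round the number of its columns down to a power of two. We obtain $n$ columns with $r$ points each, where $n$ and $r$ are powers of two and
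\[
nr\ge CL\ell^4/4,\qquad n\ge CK\ell^4/8 .
\]
In particular, $nr$ divides $M$ and $n$ divides $N$. Relabel this forest as the Dirac comb
\[
\bigl\{\bigl(kM/(nr),\ (k\bmod n)N/n\bigr):k\in[nr]\bigr\},
\]
and let $W$ be its indicator. The $(\xi,\eta)$ entry of $F_MWF_N^T$ vanishes unless
\begin{equation}\label{eq:cong}
\xi+r\eta\equiv0\pmod{nr}.
\end{equation}

Select one antenna from each residue class modulo $nr/2$, uniformly and independently. For $i\in[n/2]$, let $\xi_i$ be the selected antenna congruent to $-ri$ modulo $nr/2$. Exactly one of the two classes $\eta\equiv i$ and $\eta\equiv i+n/2$ modulo $n$ has $\xi_i+r\eta\not\equiv0\pmod{nr}$. Draw the pilot $\eta_i$ uniformly from that class. Among the selected antennas only $\xi_i$ could satisfy \eqref{eq:cong} with $\eta_i$, and it does not. Hence $\Psi W=0$.

Each of the two classes occurs with probability $1/2$, and different $i$ use different antennas. So the $\eta_i$ are independent of one another and uniform on their classes modulo $n/2$. Consequently, each of $A$ and $B$ has independent rows and expected Gram matrix $I$.

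We use the following estimate of Rudelson and Vershynin \cite{RV}. Let $v_1,\dots,v_m\in\C^D$, $m\le D$, have entries of modulus at most $1$. Let $\epsilon_i$ be independent random signs, and let $\norm\cdot_{(s)}$ be the largest operator norm of an $s\times s$ principal submatrix. Then
\[
\E\Bigl\Vert\sum_i\epsilon_iv_iv_i^H\Bigr\Vert_{(s)}\le C_3\sqrt s\log^2(2D)\Bigl\Vert\sum_iv_iv_i^H\Bigr\Vert_{(s)}^{1/2}.
\]
For a factor with $m$ rows, symmetrization shows that $E=\E\delta_s$ satisfies $E\le2C_3\ell^2\sqrt{s(1+E)/m}$. Here $(s,m)$ is $(L,nr/2)$ or $(K,n/2)$, so $E\le\delta/3$ for large $C$. By Markov's inequality, the pair is admissible with probability at least $1/3$. \hfill$\square$

\section{Proof of Theorem \ref{thm:crit}(b)}

We first show that few columns of an RIP matrix have a substantial component in a given subspace.

\begin{lemma}\label{lem:sud}
There is a universal $C_0$ with the following property. Let $\delta_\sigma(B)\le1$, let $P$ be an orthogonal projection of rank at most $d$, and let $t\ge2$. Then at most $\sigma e^t$ columns satisfy
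\[
\norm{Pb_l}^2>\beta^2:=\frac{C_0}{\sigma}\Bigl(1+\frac dt\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose that there are more, and put $u_l=Pb_l/\norm{Pb_l}$ for these columns. For any $\sigma$ of them and any $y$ in the range of $P$, the RIP gives
\begin{equation}\label{eq:bessel}
\sum_l|\langle u_l,y\rangle|^2\le2\norm y^2/\beta^2 .
\end{equation}
Take $C_0>8$. For each $l'$, \eqref{eq:bessel} shows that fewer than $\sigma$ indices $l$ have $|\langle u_l,u_{l'}\rangle|\ge1/2$. Put $m=\lfloor e^t/2\rfloor$. From any $\sigma m$ of the vectors we can thus greedily choose $m$ with mutual distances at least $1$. There are at least $2\sigma m$ vectors, so we can choose $\sigma$ disjoint groups of this kind.

Let $y$ be standard Gaussian in the range of $P$, viewed as a real space of dimension at most $2d$. Sudakov's minoration \cite[Thm.~3.18]{LT} gives $\E\max_l\operatorname{Re}\langle u_l,y\rangle\ge c_0\sqrt{\log m}$ in each group, with a universal $c_0>0$. Apply \eqref{eq:bessel} to the $\sigma$ maximizers and take expectations. Since $\log m\ge t/4$, we obtain $c_0^2\sigma t/4\le4d/\beta^2$. This is false for $C_0>16/c_0^2$.
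\end{proof}

We will choose a small $\varepsilon>0$ and a large integer $h$, both depending on $\delta$, and then a large integer $\nu_0$ depending on $\varepsilon$ and $\Delta$. Put
\[
C_\Delta=\max\{2h+1,\nu_0^2+\Delta\},\quad\sigma=\nu_0K,\quad\nu_{i+1}=2^{\nu_i^2}.
\]
Let $(A,B)$ be $(C_\Delta L,C_\Delta K)$-admissible. Order the columns of $\Omega$ by decreasing number of points.

\emph{Step 1: Layers adapted to $B$.} Let $\mathcal T_0$ consist of the first $\sigma\nu_0$ columns, or of all columns if there are fewer. Given $\mathcal T_i$ with $|\mathcal T_i|\le3\sigma\nu_i$, let $P_i$ be the orthogonal projection onto the span of $\{b_l:l\in\mathcal T_i\}$. Let $\mathcal T_{i+1}$ be the union of $\mathcal T_i$, the first $\sigma\nu_{i+1}$ columns, and the exceptional columns of Lemma~\ref{lem:sud} for $P_i$ with $d=3\sigma\nu_i$ and $t=\log\nu_{i+1}$. Then $|\mathcal T_{i+1}|\le3\sigma\nu_{i+1}$ and
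\begin{equation}\label{eq:small}
\norm{P_ib_l}^2\le\frac{C_0}{\nu_0K}+\frac{5C_0}{\nu_i}\qquad(l\notin\mathcal T_{i+1}).
\end{equation}
For $i<0$ put $\mathcal T_i=\emptyset$ and $P_i=0$. \emph{Layer} $i$ is the part of $\Omega$ in the columns $\mathcal T_i\setminus\mathcal T_{i-1}$. Finitely many layers exhaust $\Omega$.

For $i\ge1$, layer $i$ has at most $3\sigma\nu_i$ columns, none of them among the first $\sigma\nu_{i-1}$. Its size is thus at most the sum of $g_j$ over $\sigma\nu_{i-1}<j\le Kx$, where $x=4\nu_0\nu_i$. For large $\nu_0$ we have $\phi(x)\le2\nu_{i-1}^2$ and $\phi(\phi(x))\le\nu_{i-1}$. Applying \eqref{eq:taper} at $x$ and at $\phi(x)$ shows that layer $i$ has at most $2L$ points.

Let $W$ be supported on $\Omega$. Write $W_i$ for its part in layer $i$, and put $x_i=\norm{W_i}$, $Y_i=\Psi W_i$ and $W_I=\sum_{i\in I}W_i$. Any $h$ layers are covered by $2hL$ rows and the columns $\mathcal T_0$. Lemma~\ref{lem:cross} gives
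\begin{equation}\label{eq:window}
\bigl|\norm{\Psi W_I}^2-\norm{W_I}^2\bigr|\le\tfrac72\delta\norm{W_I}^2\qquad(|I|\le h).
\end{equation}
In particular, $\frac13\norm{W_I}\le\norm{\Psi W_I}\le2\norm{W_I}$ for such $I$.

\emph{Step 2: Leakage into lower layers.} Put $Q_i=\mathrm{Id}\otimes P_i$ and $R_i=Q_{i-2}Y_i$. The $Q_i$ are increasing projections, and $Q_iY_i=Y_i$. We claim that
\begin{equation}\label{eq:leak}
\Bigl\Vert\sum_{i\in I}R_i\Bigr\Vert\le\varepsilon\norm{W_I}
\end{equation}
whenever $|I|=1$, and for all $I$ if $|\Omega|\le LK$. Since $R_i=0$ for $i<2$, we may assume that $I$ contains only indices $i\ge2$. The union $\Omega_I$ of these layers then has at most $2LK$ points in both cases.

For any vectors $z_k$, sorting by norm and splitting into blocks of $L$ indices gives the standard bound
\[
\Bigl\Vert\sum_ka_k\otimes z_k\Bigr\Vert\le\Bigl(2\sum_k\norm{z_k}^2\Bigr)^{1/2}+\sqrt{\frac2L}\sum_k\norm{z_k}.
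\]
For a column $l$ of layer $i$, put $\beta_l=\norm{P_{i-2}b_l}$. The sum in \eqref{eq:leak} has the above form with $\norm{z_k}\le\sum_l|(W_I)_{kl}|\beta_l$. By the Cauchy--Schwarz inequality, its norm is at most
\[
\sqrt2\,\Bigl[\sqrt\Delta\max_l\beta_l+\Bigl(\frac1L\sum_{(k,l)\in\Omega_I}\beta_l^2\Bigr)^{1/2}\Bigr]\norm{W_I}.
\]
By \eqref{eq:small}, $\max_l\beta_l^2\le6C_0/\nu_0$ and
\[
\frac1L\sum_{(k,l)\in\Omega_I}\beta_l^2\le\frac{C_0|\Omega_I|}{\nu_0LK}+2\sum_{i\ge0}\frac{5C_0}{\nu_i}\le\frac{22C_0}{\nu_0}.
\]
This proves \eqref{eq:leak} for large $\nu_0$.

\emph{Step 3: Injectivity.} Suppose that $\Psi W=0$. For every integer $i$, the vector $\sum_{j\ge i}Y_j=-\sum_{j<i}Y_j$ is fixed by $Q_{i-1}$. For $j>i$ we have $Q_{i-1}Y_j=Q_{i-1}R_j$. Hence
\[
\Bigl\Vert\sum_{j\ge i}Y_j\Bigr\Vert\le2x_i+\varepsilon\sum_{j>i}x_j .
\]
Put $s_i=(\sum_{j\ge i}x_j^2)^{1/2}$. Applying \eqref{eq:window} to $\{i,\dots,i+h-1\}$ and to each later layer separately bounds the left side from below by $\frac13s_i-\frac73\sum_{j\ge i+h}x_j$. Thus
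\begin{equation}\label{eq:rec}
s_i\le6x_i+3\varepsilon\sum_{m\ge1}x_{i+m}+7\sum_{m\ge h}x_{i+m}.
\end{equation}
Let $\omega=1.01$ and $\norm u_\omega^2=\sum_{i\in\mathbb Z}\omega^{2i}u_i^2$. Exchanging the order of summation gives
\[
\norm s_\omega=(1-\omega^{-2})^{-1/2}\norm x_\omega\ge7\norm x_\omega .
\]
The shifted sequence $(x_{i+m})_i$ has norm $\omega^{-m}\norm x_\omega$. So \eqref{eq:rec} implies
\[
7\norm x_\omega\le\bigl(6+300\varepsilon+700\,\omega^{1-h}\bigr)\norm x_\omega .
\]
For small $\varepsilon$ and large $h$, this forces $W=0$.

\emph{Step 4: Isometry.} Assume $|\Omega|\le LK$, and let $W$ be any unit-norm matrix supported on $\Omega$. The vectors
\[
Y_i'=Y_i-R_i=(Q_i-Q_{i-2})Y_i
\]
satisfy $\norm{Y_i'}\le2x_i$, and $Y_i'\perp Y_j'$ for $|i-j|\ge2$. Cut the integers into intervals $I$ of length $h$. Since $\sum_ix_ix_{i+1}\le1$, we can choose the offset so that the pairs $(i,i+1)$ separated by a cut contribute at most $1/h$ to this sum. Then
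\[
\Bigl|\,\Bigl\Vert\sum_iY_i'\Bigr\Vert^2-\sum_I\Bigl\Vert\sum_{i\in I}Y_i'\Bigr\Vert^2\Bigr|\le\frac8h .
\]
By \eqref{eq:window} and \eqref{eq:leak}, the term for $I$ differs from $\norm{W_I}^2$ by at most $(\frac72\delta+5\varepsilon)\norm{W_I}^2$. By \eqref{eq:leak} for the set of all layers, $\norm{\Psi W-\sum_iY_i'}\le\varepsilon$. Therefore
\[
\delta_\Omega(\Psi)\le\tfrac72\delta+O(\varepsilon+1/h)<4\delta
\]
for small $\varepsilon$ and large $h$. \hfill$\square$

\end{document}
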